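\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\begin{document}

\title{Universal Approximation with Absolute Bounds on Deep Neural Network Partial Derivatives over a Parameter Ball of Fixed Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov-based control with deep neural networks (DNNs) requires two things of a network: some parameter vector must approximate the unknown function, and the first and second parameter derivatives must be bounded on a set around that vector. The available derivative bounds diverge as the function becomes more oscillatory. This paper asks whether the derivatives themselves must diverge, and shows that they need not. Every continuous function from a compact subset of $\mathbb{R}^d$ to $[-1,1]$ is approximated to any accuracy by a fully-connected hyperbolic tangent network whose parameter Jacobian and Hessian are bounded by one absolute constant. The bounds hold at every input in the domain, and they persist when all weight matrices are simultaneously perturbed by arbitrary matrices of spectral norm at most $10^{-3}$. Hence, the first-order Taylor remainder obeys a quadratic bound whose constant and radius of validity are independent of the function, the accuracy, the domain, and the dimension. For Lipschitz functions, the depth is logarithmic in the reciprocal of the error. We also prove that no such result holds with one or two hidden layers.
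\end{abstract}

\section{Introduction}

Adaptive controllers that update all layers of a deep neural network (DNN) are commonly analyzed by comparing the current parameter estimate with an ideal parameter through a first-order Taylor expansion \cite{Composite,Concurrent}. Universal approximation supplies the ideal parameter. Patil, Fallin, Nino, Hart, and Dixon \cite{Patil} supply explicit bounds on the parameter Jacobian, the parameter Hessian, and the Taylor remainder, in terms of the number $k$ of hidden layers and a bound $\bar\theta$ on the weight matrices. These two ingredients compete. For the hyperbolic tangent, each of the three bounds contains a term of order $\bar\theta^{k}$, while the network is $\bar\theta^{k+1}$-Lipschitz in its input. For targets of increasing frequency, the bounds therefore diverge under every choice of architecture. This raises the question of whether bounded parameter derivatives, on a parameter set of fixed size, restrict the functions that a DNN can approximate.

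The closest results come from the study of flat minima. For ReLU networks with one hidden layer, bounded sharpness of the loss forces regularity of the network function \cite{Mulayoff,Nacson}. Nacson et al.\ \cite{Nacson} show that such networks are not universal, and that they approximate sufficiently smooth targets with a sharpness bound that depends on the target. Wen, Li, and Ma \cite{Wen} interpolate finite data in convex position at minimal sharpness. These results involve first derivatives of the network at one parameter vector and finitely many inputs. Such information does not bound a Taylor remainder, since derivatives that are small at one parameter vector can be large arbitrarily close to it. Hessian bounds on entire balls are known for wide networks with width-dependent scaling \cite{Liu}, but those balls are centered at a random initialization and are not shown to contain approximants of arbitrary targets at a fixed radius.

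This paper proves that there is no restriction beyond boundedness and continuity. Theorem \ref{thm:main} gives universal approximation with the Jacobian, the Hessian, and the remainder coefficient all bounded by an absolute constant on a parameter ball of radius $10^{-3}$. Every weight may be perturbed, including those whose ideal value is zero. To the best of our knowledge, no earlier approximation theorem gives such a bound with both the constant and the radius independent of the target. Theorem \ref{thm:shallow} shows that the conclusion fails with at most two hidden layers, even for the Jacobian at a single parameter vector.

The difficulty is that duplicating neurons reduces the derivatives with respect to their incoming weights but increases those with respect to their outgoing weights. We therefore compute the target in a wide layer and transfer it, in stages, to a layer of bounded width. The stages borrow three classical ideas: restoration of a signal by bundles of identical units \cite{Neumann}, the reflected binary code \cite{Gray}, and the split of a signal into coarse and folded parts used in analog-to-digital conversion. Analog codes have also been used to protect neural computation of Boolean formulas against random noise \cite{Zlokapa}. Here the signal ranges over a continuum, so digital units must pass through their transitions, and two derivatives have to be controlled while they do so.

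\section{Preliminaries on Perturbed Deep Neural Networks}

The notation $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\langle h\rangle\triangleq(1+\|h\|^2)^{1/2}$. We use the architecture of \cite{Patil} with a scalar output and hyperbolic tangent activations. For an input $\sigma$ in a compact set $\Omega\subset\mathbb{R}^d$, let $h_0\triangleq\sigma$ and
\begin{equation}
z_{j+1}\triangleq W_jh_j+b_j\quad(0\le j\le k),\qquad h_j\triangleq\tanh(z_j)\quad(1\le j\le k),\qquad \Phi(\sigma,\theta)\triangleq z_{k+1}.\label{eq:dnn}
\end{equation}
The vector $\theta$ lists all entries of the matrices $V_j\triangleq[W_j\;\;b_j]^\top$. Define $\|\theta\|_\circ\triangleq\max_j\|V_j\|$, so that $\|\theta\|_\circ\le\|\theta\|$. Given a \emph{nominal} parameter $\theta^*$, the admissible set is
\begin{equation}
\Theta\triangleq\{\theta:\|\theta-\theta^*\|_\circ\le\varrho\},\qquad\varrho\triangleq10^{-3}.\label{eq:Theta}
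\end{equation}
This set is compact and convex, and it contains the Euclidean ball of radius $\varrho$ about $\theta^*$.

Dots denote derivatives at $\tau=0$ along a line $\theta+\tau\nu$. Unless stated otherwise, estimates are asserted for all $\sigma\in\Omega$, all $\theta\in\Theta$, and all $\|\nu\|_\circ\le1$. If a layer has input $h$ and nominal weights $(W,b)$, we call $Wh+b$ its \emph{nominal preactivation}. Here $h$ is the actual, perturbed output of the preceding layer. By the product rule, the actual preactivation $z$ satisfies
\begin{equation}
\|z-(Wh+b)\|\le\varrho\langle h\rangle,\qquad
\|\dot z-W\dot h\|\le\varrho\|\dot h\|+\langle h\rangle,\qquad
\|\ddot z-W\ddot h\|\le\varrho\|\ddot h\|+2\|\dot h\|.\label{eq:layer}
\end{equation}
A single neuron $v=\tanh z$ satisfies
\begin{equation}
1-|v|\le\omega(z),\qquad|\dot v|\le\omega(z)|\dot z|,\qquad|\ddot v|\le\omega(z)\big(|\ddot z|+\dot z^2\big),\qquad\omega(z)\triangleq\min\{1,8e^{-2|z|}\}.\label{eq:neuron}
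\end{equation}
The following definition records what is passed from one stage of the construction to the next.

\begin{defn}
Let $P\ge1$. A \emph{$P$-port} consists of a stack of hidden layers with specified nominal weights, whose last layer $h$ has at most $2P$ neurons, and a fixed affine function $t$ of $h$, such that
\begin{equation}
|t|\le3,\qquad|\dot t|\le P^{-3/4},\qquad|\ddot t|\le P^{-1/8},\qquad\|\dot h\|\le P^{1/2},\qquad\|\ddot h\|\le P.\label{eq:port}
\end{equation}
\end{defn}

\begin{rem}
The coefficients of $t$ are not parameters of the port. They enter the nominal weights of the next layer, and perturbations of those weights are covered by (\ref{eq:layer}).
\end{rem}

\section{Bounding Analysis for the Transfer to a Layer of Bounded Width}

This section builds the network. Lemma \ref{lem:first} represents any continuous function by a $P$-port with $P$ large, and Lemma \ref{lem:gray} records a property of the reflected binary code. Lemma \ref{lem:stage}, the main step, converts a $P$-port into a $P^{3/4}$-port, and Lemma \ref{lem:chain} iterates the conversion. Implied constants are absolute unless stated otherwise.

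\begin{lem}\label{lem:first}
Let $\psi:\Omega\to[-2,2]$ be continuous and let $0<\delta\le1/4$. For every sufficiently large $P$, there is a $P$-port with one hidden layer such that $|t-\psi|\le\delta$. If $\psi$ is $K$-Lipschitz, the threshold on $P$ is at most $((2+K)/\delta)^{O(1)}$, with an exponent depending only on $\Omega$.
\end{lem}

\begin{proof}
By the Stone--Weierstrass theorem, $\psi$ is within $\delta/2$ of a sum $\sum_{r=1}^{R}p_r(\xi_r^\top\sigma)$, where the $\xi_r$ are unit vectors and the $p_r$ are sinusoids. Let $B\ge2$ bound $R$, the Lipschitz constants of the $p_r$, and $\langle\sigma\rangle$ on $\Omega$. In the Lipschitz case, Jackson's theorem applied to a periodic Lipschitz extension of $\psi$ allows $B$ to be polynomial in $(2+K)/\delta$.

Set $\Delta\triangleq P^{-7/8}$, $N\triangleq\lceil2B/\Delta\rceil$, and $y_n\triangleq-B+n\Delta$. For $1\le r\le R$ and $1\le n\le N$, give the neuron $h_{r,n}$ the nominal preactivation $P(\xi_r^\top\sigma-y_n)$, and define
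\[
t\triangleq\sum_{r=1}^R\Big(p_r(y_0)+\sum_{n=1}^N\big(p_r(y_n)-p_r(y_{n-1})\big)\frac{1+h_{r,n}}2\Big).
\]
Let $P$ exceed a sufficiently large absolute power of $B/\delta$. The preactivations deviate from their nominal values by at most $B$, and $\|\dot z\|\le B$, $\ddot z=0$. For each $r$, all but at most one of them have modulus at least $P^{1/8}/4$ and the sign of $\xi_r^\top\sigma-y_n$. The coefficient of each neuron in $t$ is at most $B\Delta$ in modulus. By (\ref{eq:neuron}), $t$ differs from the sum of sinusoids by $O(B^2\Delta)$, and
\[
|\dot t|=O(B^3\Delta),\qquad|\ddot t|=O(B^4\Delta),\qquad\|\dot h\|\le B,\qquad\|\ddot h\|\le B^2.
\]
The width is $O(B^2P^{7/8})$. All the claims follow from the choice of $P$.
\end{proof}

\begin{lem}\label{lem:gray}
Let $m\ge2$ and $q\triangleq\lceil\log_2m\rceil$. There are words $g(0),\ldots,g(m-1)\in\{\pm1\}^q$, with consecutive words differing in exactly one coordinate, and affine functions $D_0,\ldots,D_{m-1}$ on $\mathbb{R}^q$ with coefficients $O(m)$, such that
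\[
D_i(g(i))=0,\qquad\operatorname{sgn}(c-i)\,D_i(g(c))\ge1\quad\text{for }c\ne i.
\]
\end{lem}

\begin{proof}
Let $g(i)$ be the binary expansion of $i\oplus\lfloor i/2\rfloor$, written with signs, where $\oplus$ is bitwise addition modulo two. This is the reflected binary code \cite{Gray}, so consecutive words differ in one coordinate. Let $e_{i,r}$ be $1$ if the $r^{th}$ binary digit of $i$ is zero and $-1$ otherwise, and define
\[
D_i(\beta)\triangleq\sum_{r=0}^{q-1}2^re_{i,r}\frac{1-g_r(i)\beta_r}2.
\]
The highest position $r$ at which $g(c)$ and $g(i)$ differ is also the highest position at which the binary expansions of $c$ and $i$ differ. Its term in $D_i(g(c))$ equals $2^r\operatorname{sgn}(c-i)$, and the lower terms total at most $2^r-1$ in modulus.
\end{proof}

The next lemma divides the range of $t$ into about $P^{3/4}$ cells. The number of the current cell is stored in a few saturated neurons. The position within the cell passes through a funnel of shrinking layers, where it acquires large derivatives, but its effect on the result is scaled by the cell length. The cell number changes only when the position signal saturates every neuron that could react to the change.

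\begin{lem}\label{lem:stage}
There is an absolute constant $P_*$ with the following property. For each $P\ge P_*$, there is a smooth function $F_P:\mathbb{R}\to\mathbb{R}$ that is strictly increasing on $[-2,2]$ and satisfies $|F_P(t)-t|\le7P^{-3/4}$ there. Every $P$-port $(h,t)$ can be extended, by $O(\log P)$ hidden layers of width $O(P^{5/4})$, to a $P^{3/4}$-port $(h^+,t^+)$ such that $t^+=F_P(t)$ whenever the added layers have their nominal weights.
\end{lem}

\begin{proof}
Throughout, $P$ is sufficiently large. Define
\[
\Lambda\triangleq\log P,\qquad G\triangleq\Lambda^4,\qquad m\triangleq\lceil P^{3/4}\rceil,\qquad M\triangleq\lceil P^{1/2}\rceil,\qquad Q\triangleq mM.
\]
Write $X\lesssim Y$ if $X\le\Lambda^{O(1)}Y$. Call a quantity \emph{negligible} if its modulus is at most $\exp(-c_0\Lambda^4)$ for an absolute $c_0>0$. Multiplication by $\exp(O(\Lambda^3))$ preserves this property.

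Besides the neurons described below, each added layer contains one \emph{tracer} neuron, whose only purpose is to make $F_P$ strictly increasing. Its nominal preactivation is $t$ in the first added layer, $\Lambda^3+\kappa$ in the last, and $\kappa/16$ in the others, where $\kappa$ is the activation of the preceding tracer.

\medskip\noindent\emph{Step 1: A single carrier neuron.}
The first added layer has one neuron with nominal preactivation $Q+Q(t+2)/4$. Denote its actual preactivation by $Q+x$. By (\ref{eq:layer}) and (\ref{eq:port}),
\begin{equation}
Q+x\ge Q/2,\qquad|\dot x|=O(P^{1/2}),\qquad|\ddot x|=O(P^{9/8}).\label{eq:x}
\end{equation}
Its activation therefore has negligible derivatives. The tracers of this layer and the next have first derivatives $O(P^{1/2})$ and second derivatives $O(P)$.

\medskip\noindent\emph{Step 2: Fine thresholds.}
The second added layer has neurons $v_1,\ldots,v_Q$ with nominal preactivations $G(1-r_n)$, where
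\[
r_n\triangleq\frac{1-\tanh(Q+x)}{1-\tanh(Q+n)}=(1+o(1))e^{2(n-x)}.
\]
These are affine functions of the carrier activation. Direct differentiation gives $|\partial_xr_n|\le2r_n$ and $|\partial_x^2r_n|\le4r_n$. Let $\bar r_n\triangleq\max\{1,r_n\}$. Because the preceding layer has only two neurons, (\ref{eq:layer}) and (\ref{eq:x}) show that the actual preactivation $z$ of $v_n$ satisfies
\[
|z-G(1-r_n)|\le1,\qquad|\dot z|=O(G\bar r_nP^{1/2}),\qquad|\ddot z|=O(G\bar r_nP^{9/8}).
\]
If $|x-n|\ge1/2$, then $r_n\notin(1/2,2)$, so $z$ has the sign of $x-n$ and $|z|\ge G\bar r_n/3$. By (\ref{eq:neuron}), the quantities $v_n-\operatorname{sgn}(x-n)$, $\dot v_n$, and $\ddot v_n$ are then negligible, uniformly in $\bar r_n$. At most one index has $|x-n|<1/2$, and for that index $\bar r_n\le3$. Hence,
\begin{equation}
\sum_n|\dot v_n|\lesssim P^{1/2},\qquad\sum_n|\ddot v_n|\lesssim P^{9/8}.\label{eq:v}
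\end{equation}

With $u_n\triangleq(1+v_n)/2$ and the words of Lemma \ref{lem:gray}, define two affine functions of this layer:
\[
s\triangleq-1+\frac2M\sum_{i=0}^{m-1}(-1)^i\sum_{n=iM+1}^{(i+1)M}u_n,\qquad
\beta\triangleq g(0)+\sum_{i=1}^{m-1}\big(g(i)-g(i-1)\big)u_{iM}.
\]
Write the point of $[0,Q]$ nearest to $x$ as $(c+\zeta)M$, with cell number $c\in\{0,\ldots,m-1\}$ and $\zeta\in[0,1]$. Then
\begin{equation}
(-1)^cs=2\zeta-1+O(1/M).\label{eq:fold}
\end{equation}
There are two cases.
\begin{itemize}
\item In the \emph{regular case}, $|x-iM|\ge1/2$ for all $1\le i\le m-1$. Then $\beta-g(c)$ is negligible.
\item In the \emph{boundary case}, $|x-(c'+1)M|<1/2$ for some $0\le c'\le m-2$. Then $(-1)^{c'}s\ge1-O(1/M)$. Up to a negligible error, $\beta$ agrees with $g(c')$ in every coordinate shared by $g(c')$ and $g(c'+1)$.
\end{itemize}

\medskip\noindent\emph{Step 3: The funnel.}
Let $L$ be the least integer with $256^L\lceil\Lambda^2\rceil\ge Q$, and set $n_j\triangleq256^{L-j}\lceil\Lambda^2\rceil$. Thus $L=O(\Lambda)$ and $Q\le n_0\le256Q$. Append layers indexed by $j=0,\ldots,L$. Layer $j$ contains $n_j$ \emph{switch} neurons, with mean activation $s_j$, and $q=\lceil\log_2m\rceil$ \emph{digit} neurons, with activation vector $\beta_j$. Each switch neuron has nominal preactivation $1.1s_{j-1}$, and the digit neurons have nominal preactivation $P\beta_{j-1}$, where $s_{-1}\triangleq s$ and $\beta_{-1}\triangleq\beta$.

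Since $q=O(\Lambda)$, the activation vector of layer $j$ satisfies $\langle\cdot\rangle\le1.1\sqrt{n_j}$. The layer of Step 2 satisfies $\langle\cdot\rangle\le1.1\sqrt{n_0}$. By (\ref{eq:layer}) and the Cauchy--Schwarz inequality,
\[
|s_j-\tanh(1.1s_{j-1})|\le1.1\cdot16\varrho=0.0176.
\]
Because $\tanh(0.33)>0.318$, induction gives, for either sign,
\begin{equation}
\pm s\ge0.3\quad\Longrightarrow\quad\pm s_L\ge0.3.\label{eq:trap}
\end{equation}
The digit preactivations are perturbed by $O(P^{5/8})$. Therefore, if a coordinate of $\beta$ has modulus at least $1/2$, the corresponding digit neuron in every funnel layer has a preactivation of the same sign and of modulus at least $P/3$. In the regular case, $\beta_L-g(c)$ is thus negligible. In the boundary case, $\beta_L$ is at negligible distance from the segment joining $g(c')$ and $g(c'+1)$, since its one undetermined coordinate lies in $[-1,1]$.

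The funnel layers and the last layer, defined in Step 5, have widths and nominal weights bounded by $P^{O(1)}$, and there are $O(\Lambda)$ of them. Iterating (\ref{eq:layer}) and (\ref{eq:neuron}) from (\ref{eq:v}) bounds the first and second derivatives of all their preactivations by
\begin{equation}
\exp(O(\Lambda^2))\label{eq:crude}
\end{equation}
in both cases. Call a neuron in these layers \emph{saturated} if its preactivation has modulus at least $G/4$. By (\ref{eq:neuron}) and (\ref{eq:crude}), the activation of a saturated neuron has negligible derivatives.

\medskip\noindent\emph{Step 4: Derivatives in the funnel in the regular case.}
All digit neurons are now saturated. Let $\alpha_j$ and $\eta_j$ be the norms of the first and second derivatives of the activation vector of layer $j$. Applying (\ref{eq:layer}), (\ref{eq:neuron}), and (\ref{eq:v}) to the switch and tracer neurons gives
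\begin{align*}
\alpha_0&\lesssim\frac{\sqrt{n_0}}MP^{1/2}+P^{1/2}+\sqrt Q\lesssim P^{5/8},\\
\eta_0&\lesssim\frac{\sqrt{n_0}}MP^{9/8}+P^{9/8}+\big(P^{5/8}\big)^2\lesssim P^{5/4}.
\end{align*}
The nominal matrix from layer $j$ to the switch and tracer neurons of layer $j+1$ has spectral norm $1.1/16$. Let $\mu\triangleq1.1/16+\varrho=0.06975$, and note that $1/16<\mu<16^{-24/25}$. Absorbing the negligible contribution of the digits, (\ref{eq:layer}) and (\ref{eq:neuron}) yield
\begin{align*}
\alpha_{j+1}&\le\mu\alpha_j+2\sqrt{n_j},\\
\eta_{j+1}&\le\mu\eta_j+2\alpha_j+\big(\mu\alpha_j+2\sqrt{n_j}\big)^2+1.
\end{align*}
Since $1\le\sqrt{n_j}\le\mu^j\sqrt{n_0}$ and $L=O(\Lambda)$, the first recursion gives $\alpha_j\lesssim\mu^j\sqrt{n_0}$, and the second then gives $\eta_j\lesssim\mu^jn_0$. Moreover, $\mu^L\le(n_L/n_0)^{12/25}\lesssim P^{-3/5}$. Therefore,
\begin{equation}
\alpha_L\lesssim P^{1/40},\qquad\eta_L\lesssim P^{13/20}.\label{eq:funnel}
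\end{equation}

\medskip\noindent\emph{Step 5: Coarse thresholds.}
The last layer $h^+$ consists of its tracer and of neurons $w_0,\ldots,w_{m-1}$, where $w_i$ has nominal preactivation
\[
G\big((-1)^is_L+2D_i(\beta_L)\big).
\]
Define $t^+$ as $2/m$ times the sum of all $m+1$ activations. The preactivations in this layer are perturbed by $O(\sqrt{n_L})=O(\Lambda)$. By (\ref{eq:neuron}) and (\ref{eq:crude}), the derivatives of the last tracer are at most $\exp(-2\Lambda^3+O(\Lambda^2))\le1$.

In the regular case, Lemma \ref{lem:gray} and $|s_L|\le1$ show that each $w_i$ with $i\ne c$ is saturated with the sign of $c-i$. For the remaining neuron, the digits have negligible derivatives, so (\ref{eq:funnel}) gives $|\dot w_c|\lesssim P^{1/40}$ and $|\ddot w_c|\lesssim P^{13/20}$.

In the boundary case, (\ref{eq:trap}) gives $(-1)^{c'}s_L\ge0.3$. On the segment joining $g(c')$ and $g(c'+1)$, the affine functions $D_i$ satisfy
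\[
D_i\ge1\ \ (i<c'),\qquad D_{c'}\ge0,\qquad D_{c'+1}\le0,\qquad D_i\le-1\ \ (i>c'+1).
\]
Hence, every $w_i$ is saturated, with a positive sign if $i\le c'$ and a negative sign otherwise.

In both cases, $\sum_i|\dot h^+_i|\lesssim P^{1/40}$ and $\sum_i|\ddot h^+_i|\lesssim P^{13/20}$, and consequently
\[
|\dot t^+|\lesssim P^{-29/40},\qquad|\ddot t^+|\lesssim P^{-1/10}.
\]
A $P^{3/4}$-port requires the respective bounds $P^{3/8}$, $P^{3/4}$, $P^{-9/16}$, and $P^{-3/32}$. Each exponent obtained is strictly smaller than the one required, which absorbs the powers of $\Lambda$. Also, $m+1\le2P^{3/4}$ and $|t^+|\le3$. Thus $(h^+,t^+)$ is a $P^{3/4}$-port.

\medskip\noindent\emph{Step 6: The nominal map.}
At their nominal weights, the added layers depend on $h$ only through $t$, which defines $F_P$. Let $|t|\le2$, so that $x=Q(t+2)/4\in[0,Q]$ and $t=\frac2m(2c+2\zeta-m)$. In both cases of Step 5, $w_i-\operatorname{sgn}(c-i)$ is negligible for $i\ne c$, and the last tracer is $1-o(1)$. Hence,
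\[
|F_P(t)-t|=\frac2m\big|2+w_c-2\zeta+o(1)\big|\le\frac7m\le7P^{-3/4}.
\]

For monotonicity, differentiate with respect to $t$. Since $dx/dt=Q/4$, the argument of Step 2 shows that $dv_n/dt$ is always at most $P^{O(1)}$ in modulus and is negligible when $|x-n|\ge1/2$. Thus (\ref{eq:crude}) also holds for first derivatives in $t$, and saturated neurons contribute negligibly to $F_P'$. By Step 5 and (\ref{eq:trap}), the only $w_i$ that can be unsaturated is $w_c$, and only in the regular case with $|s|<0.3$. In that situation, (\ref{eq:fold}) gives $\zeta\in[1/4,3/4]$. The $u_n$ with $cM<n\le(c+1)M$ are increasing in $t$, and the other $u_n$ have negligible derivatives. The negative part of the derivative of $(-1)^cs$ is therefore negligible. The same holds for $(-1)^cs_L$, which is obtained from $(-1)^cs$ by $L+1$ iterations of $y\mapsto\tanh(1.1y)$. It then holds for $w_c$, because the digits are saturated.

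Finally, the derivative of the last tracer is at least
\[
\operatorname{sech}^2(2)\,17^{-(L+2)}\operatorname{sech}^2(\Lambda^3+1)\ge\exp(-O(\Lambda^3)),
\]
which exceeds every negligible quantity. Thus $F_P'>0$ on $[-2,2]$.
\end{proof}

Define $P_i\triangleq P_*^{(4/3)^i}$ for $i\ge0$, and enlarge $P_*$ so that $\sum_{i\ge0}7/P_i\le1/4$. For $S\ge1$, let $F^{(S)}\triangleq F_{P_1}\circ\cdots\circ F_{P_S}$.

\begin{lem}\label{lem:chain}
Every $P_S$-port $(h,t)$ can be completed, by $O(\log P_S)$ layers of width $O(P_S^{5/4})$, to a DNN satisfying
\begin{equation}
|\dot\Phi|\le P_*,\qquad|\ddot\Phi|\le P_*,\label{eq:absolute}
\end{equation}
with $\Phi=F^{(S)}(t)$ whenever the added layers have their nominal weights. Furthermore, on $I\triangleq[-3/2,3/2]$ there is a nondecreasing function $F$ such that
\[
|F(t)-t|\le\tfrac14,\qquad|F^{(S)}(t)-F(t)|=O\big(P_S^{-1/4}\big),\qquad|F(t)-F(t')|=O\big(|t-t'|^{3/16}\big).
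\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:stage} $S$ times to reach a $P_*$-port, and use its affine function as the nominal output layer. The number of added layers is $O(\sum_{i\le S}\log P_i)=O(\log P_S)$. By (\ref{eq:layer}) and (\ref{eq:port}),
\[
|\dot\Phi|\le1+\varrho\sqrt{P_*}+\sqrt{2P_*+1},\qquad|\ddot\Phi|\le1+\varrho P_*+2\sqrt{P_*},
\]
which gives (\ref{eq:absolute}). Starting from a point of $I$, the successive maps move the argument by at most $1/4$ in total. Thus all arguments remain in $[-2,2]$, and $F^{(S)}$ is increasing and within $1/4$ of the identity on $I$.

To bound the slope of $F^{(S)}$, fix $t_0\in[-2,2]$ and take $\Omega=\{0\}$. A single neuron $h$ with zero nominal weight and bias, together with $t=t_0+P_S^{-3/4}h$, is a $P_S$-port. If only its bias $b$ is varied, the completed network outputs $F^{(S)}(t_0+P_S^{-3/4}\tanh b)$. Hence, (\ref{eq:absolute}) gives $|(F^{(S)})'(t_0)|\le P_*P_S^{3/4}$.

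Since $F_{P_{S+1}}$ moves points of $I$ by at most $7/P_S$, it follows that $|F^{(S+1)}-F^{(S)}|\le7P_*P_S^{-1/4}$ on $I$. The sequence therefore converges at the stated rate to a nondecreasing function $F$ within $1/4$ of the identity. If $1/P_{S+1}<|t-t'|\le1/P_S$, the rate and the slope bound give $|F(t)-F(t')|=O(P_S^{-1/4})=O(P_{S+1}^{-3/16})$. This proves the last estimate, which is immediate for $|t-t'|>1/P_1$.
\end{proof}

\section{Absolute Bounds on the Remainder in the First-Order Taylor Approximation}

The preceding lemmas produce a network with bounded derivatives that distorts its signal by the fixed monotone map $F$. It remains to compensate for this map in the first layer. For $\theta,\hat\theta\in\Theta$, let $\tilde\theta\triangleq\theta-\hat\theta$ and
\[
R(\sigma,\theta,\hat\theta)\triangleq\Phi(\sigma,\theta)-\Phi(\sigma,\hat\theta)-\frac{\partial\Phi}{\partial\theta}(\sigma,\hat\theta)\,\tilde\theta.
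\]

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $d\ge1$, every compact $\Omega\subset\mathbb{R}^d$, every continuous $f:\Omega\to[-1,1]$, and every $\varepsilon\in(0,1)$, there are a DNN of the form (\ref{eq:dnn}) and a parameter $\theta^*$ such that
\[
\sup_{\sigma\in\Omega}|\Phi(\sigma,\theta^*)-f(\sigma)|\le\varepsilon,
\]
and, for all $\sigma\in\Omega$ and all $\theta,\hat\theta$ in the set $\Theta$ of (\ref{eq:Theta}),
\[
\Big\|\frac{\partial\Phi}{\partial\theta}(\sigma,\theta)\Big\|\le C,\qquad
\Big\|\frac{\partial^2\Phi}{\partial\theta^2}(\sigma,\theta)\Big\|\le C,\qquad
|R(\sigma,\theta,\hat\theta)|\le\frac C2\|\tilde\theta\|_\circ^2\le\frac C2\|\tilde\theta\|^2.
\]
If $f$ is Lipschitz, the DNN can be chosen with $O(\log(2/\varepsilon))$ layers of width $(2/\varepsilon)^{O(1)}$, where these two implied constants depend only on $\Omega$ and the Lipschitz constant.
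\end{thm}

\begin{proof}
Let $F$ be as in Lemma \ref{lem:chain}. The function $H(t)\triangleq F(t)+\varepsilon t/4$ is continuous and strictly increasing, has a $(4/\varepsilon)$-Lipschitz inverse, and satisfies $H(-5/4)\le-1$ and $H(5/4)\ge1$. Thus $\psi\triangleq H^{-1}\circ f$ is continuous, takes values in $[-5/4,5/4]$, and satisfies $|F\circ\psi-f|\le5\varepsilon/16$.

Let $\delta\le1/4$ be a sufficiently small absolute multiple of $\varepsilon^{16/3}$, so that $|t-t'|\le\delta$ implies $|F(t)-F(t')|\le\varepsilon/4$. Choose $S$ so large that $|F^{(S)}-F|\le\varepsilon/4$ on $I$ and Lemma \ref{lem:first} provides a $P_S$-port with $|t-\psi|\le\delta$. Then $t\in I$. Completing this port by Lemma \ref{lem:chain} gives
\[
|\Phi(\sigma,\theta^*)-f(\sigma)|\le|F^{(S)}(t)-F(t)|+|F(t)-F(\psi)|+|F(\psi)-f|\le\varepsilon.
\]
Every Euclidean unit vector $\nu$ has $\|\nu\|_\circ\le1$, and the Hessian is symmetric. Hence, (\ref{eq:absolute}) gives both derivative bounds with $C=P_*$. The segment from $\hat\theta$ to $\theta$ lies in $\Theta$, and (\ref{eq:absolute}) bounds the second derivative of $\tau\mapsto\Phi(\sigma,\hat\theta+\tau\tilde\theta)$ on $[0,1]$ by $C\|\tilde\theta\|_\circ^2$. Taylor's theorem gives the bound on $R$.

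If $f$ is $K$-Lipschitz, then $\psi$ is $(4K/\varepsilon)$-Lipschitz, so both conditions on $S$ hold once $P_S$ exceeds a fixed power of $2/\varepsilon$. Since $P_{S+1}=P_S^{4/3}$, one can take $P_S=(2/\varepsilon)^{O(1)}$. The size bounds follow from Lemma \ref{lem:chain}.
\end{proof}

\begin{rem}
For these networks, the coefficient $\rho_0$ of \cite[Theorem 1]{Patil} can be replaced on $\Omega\times\Theta$ by $C/2$. In particular, every estimate $\hat\theta\in\Theta$ satisfies
\[
\Big|f(\sigma)-\Phi(\sigma,\hat\theta)-\frac{\partial\Phi}{\partial\theta}(\sigma,\hat\theta)(\theta^*-\hat\theta)\Big|\le\varepsilon+\frac C2\|\theta^*-\hat\theta\|^2,
\]
with a regressor of norm at most $C$. Thus the reconstruction error can be reduced without enlarging either of these two constants in a Lyapunov analysis. Since $\Theta$ is centered at $\theta^*$, this applies to adaptation from a nearby initial estimate. Vector-valued targets can be treated with one separate network per component.
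\end{rem}

\begin{rem}
Theorem \ref{thm:main} is an existence result and not a design procedure. The constant $C$ produced by the proof is very large, and Step 2 of Lemma \ref{lem:stage} uses weights exponential in $Q$. Some growth of the weights is unavoidable, because the chain rule gives $\|\partial\Phi/\partial\sigma\|\le\|W_0\|\,\|\partial\Phi/\partial\theta\|$ (compare \cite{MaYing}).
\end{rem}

\section{Lower Bounds for Networks with at Most Two Hidden Layers}

The following theorem shows that Theorem \ref{thm:main} depends on depth. It allows arbitrary widths and weights, and it uses only the Jacobian at the nominal parameter.

\begin{thm}\label{thm:shallow}
Let $\Omega=[-1,1]^d$ and $J\triangleq\sup_{\sigma\in\Omega}\|\frac{\partial\Phi}{\partial\theta}(\sigma,\theta^*)\|$. If $k=1$, then $\Phi(\cdot,\theta^*)$ has total variation at most $19J^3$ on every segment in $\Omega$. If $k\in\{1,2\}$ and $|\Phi(\sigma,\theta^*)-\cos(16d\|\sigma\|^2)|\le1/2$ on $\Omega$, then $J\ge d^{1/6}/6$.
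\end{thm}

\begin{proof}
Let $a_i$ denote the output weights. The chain rule gives
\[
\Big\|\frac{\partial\Phi}{\partial\theta}\Big\|^2=\sum_{j=0}^k\Big\|\frac{\partial\Phi}{\partial z_{j+1}}\Big\|^2\langle h_j\rangle^2.
\]
In particular, $\langle h_k\rangle\le J$, $\|\partial\Phi/\partial z_1\|\le J$, and $\sum_ia_i^2(1-h_{k,i}^2)^2\le J^2/\langle h_{k-1}\rangle^2$.

Suppose that $\langle h_{k-1}\rangle^2\ge T$ on a segment with endpoints $\sigma,\sigma'$, and set $\gamma\triangleq J/\sqrt T$. We claim that
\begin{equation}
\sum_i|a_i|\,|h_{k,i}(\sigma)-h_{k,i}(\sigma')|\le19J^2\gamma.\label{eq:osc}
\end{equation}
At most $8J^2$ indices have $|h_{k,i}|\ge1/2$ at an endpoint. For such an index, let $y$ be the minimum of $|h_{k,i}|$ on the segment. By continuity, the range of $h_{k,i}$ has length at most $2(1-y)\le2(1-y^2)$, while $|a_i|(1-y^2)\le\gamma$. These indices contribute at most $16J^2\gamma$. The remaining $a_i$ form a vector of norm at most $4\gamma/3$, so they contribute at most $8J\gamma/3$. Since $J\ge1$, (\ref{eq:osc}) follows. For $k=1$, each neuron is monotone on the segment, and taking $T=1$ proves the first assertion.

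For the second assertion, set $T\triangleq400J^6$. Every vertex $X$ of $\Omega$ is within distance $1/4$ of a point $X'\in\Omega$ with $\|h_1(X')\|^2\le T$. This is immediate for $k=1$. For $k=2$, consider the segment of length $1/4$ from $X$ toward the origin. There, $16d\|\sigma\|^2$ varies by at least $7>2\pi$, so the target attains both $1$ and $-1$, and $\Phi$ varies by at least $1$. If no such $X'$ existed, (\ref{eq:osc}) would bound this variation by $19/20$.

Let $X$ be a uniformly random vertex, and let $Z=w^\top X+b$ be a first-layer preactivation. Since $\mathbb{E}Z^2\ge\|w\|^2$ and $\mathbb{E}Z^4\le3(\mathbb{E}Z^2)^2$, the Paley--Zygmund inequality gives $|Z|\ge\|w\|/2$ with probability at least $3/16$. On that event, $|w^\top X'+b|\ge\|w\|/4$. Summing over the rows $w_i^\top$ of $W_0$ and using the concavity of $\tanh$ on $[0,\infty)$ yields
\[
\sum_i\min\{1,\|w_i\|^2\}\le\frac{16T}{3\tanh^2(1/4)}\le90T.
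\]
Suppose that $d>90T$. Then some unit vector $e$ is orthogonal to every row with $\|w_i\|\ge1$, so $\|W_0e\|^2\le90T$. The function $y\mapsto\Phi(ye,\theta^*)$ therefore has slope at most $J\sqrt{90T}\le d$ in modulus on $[0,1]$. However, it is within $1/2$ of $\cos(16dy^2)$, so its total variation is at least $\lfloor16d/\pi\rfloor>d$, a contradiction. Hence, $d\le36000J^6<(6J)^6$.
\end{proof}

\begin{rem}
The depth needed for the conclusion of Theorem \ref{thm:main} is thus at least three hidden layers, and at most $O(\log(2/\varepsilon))$ for Lipschitz targets. We do not determine whether some fixed depth suffices, or how large the radius $\varrho$ can be.
\end{rem}

\end{document}
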